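\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\CC{{\mathbb C}}
\newcommand\DD{{\mathbb D}}
\newcommand\HH{{\mathbb H}}
\newcommand\PP{{\mathbb P}}
\newcommand\RR{{\mathbb R}}
\newcommand\TT{{\mathbb T}}
\newcommand\ZZ{{\mathbb Z}}
\newcommand\cP{{\mathcal P}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\ol{\overline}
\renewcommand\phi{\varphi}
\newcommand\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\begin{document}
\title[Phase retrieval for finite Blaschke products]
{Phase retrieval for finite Blaschke products on and off a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B_1$ and $B_2$ be Blaschke products of degrees $M,N\ge1$ on the unit disc $\DD$, and let $C\ne\TT$ be a circle in $\ol\DD$. We show that the equality $|B_1|=|B_2|$ at $2M+2N-1$ points of $C\cap\DD$ makes $B_1/B_2$ constant, and that \emph{every} set of $2M+2N-2$ points of $C\cap\DD$ fails to do so. Up to composing $B_1/B_2$ with an automorphism, the number of counterexamples on such a set is twice a Narayana number. The threshold is the same for a circle crossing $\TT$ at an angle $\theta$ with $k\theta\notin\pi\ZZ$ for $1\le k\le M+N$. In contrast, $4N$ suitable points on two circles determine each Blaschke product of degree at most $N$, up to a unimodular constant, within the whole unit ball of $H^\infty$. Among arbitrary subsets of $\DD$ this number is optimal when $N$ is a power of two, and optimal up to $O(\log N)$ in general.
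\end{abstract}

\maketitle

\section{Background}

The modulus of a function in the Hardy space $H^1$ on the unit circle $\TT$ determines its outer factor, and carries no information about its inner factor. This leads to the following question: {\em at how many points of the unit disc $\DD$ must the modulus be measured in order to identify an inner factor of finite degree?}

Pohl, Li and Boche \cite{PLB}, for functions with no singular factor, and Perez \cite{perez}, in general, showed that the modulus on a second circle $r\TT$, $0<r<1$, is enough. Chalendar and Partington \cite{CP} treated other positions of the second circle, and subsets of it. They proved \cite[Thm.~2.11]{CP} that Blaschke products of degrees $M$ and $N$ whose moduli agree at $2M+2N$ points of $r\TT$ are proportional. They did not give a lower bound of this size, and one might hope to do much better by choosing the points carefully.

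For polynomials of degree at most $N$, Bodmann and Hammen \cite{BH} found $4N$ points on two intersecting circles that suffice. Heinosaari, Mazzarella and Wolf \cite{HMW} derived lower bounds for such linear problems from non-embedding theorems for projective spaces, and Conca, Edidin, Hering and Vinzant \cite{CEHV} showed that $4N$ measurements are needed in $\CC^{N+1}$ when $N$ is a power of two. For Blaschke products of degree one, a four-point uniqueness theorem can be read off from Solynin's theorem \cite{solynin} on the hyperbolic convexity of $\{z:|z|<|f(z)|\}$ for self-maps $f$ of $\DD$.

Our problem is also connected with real algebraic geometry. Eremenko and Gabrielov \cite{EG} proved that a rational function with only real critical points is real up to a M\"obius transformation. This is a case of the conjecture of B.~and M.~Shapiro, which Mukhin, Tarasov and Varchenko \cite{MTV} proved by means of the Bethe ansatz. In \cite{EGSV} the critical points are replaced by conditions $F(x)=F(y)$ with $x,y$ real. We need the conditions $F(x)=F(\bar x)$, with the points $x$ on a circle. For a horizontal line the reality of the solutions is contained in \cite{MTVim}. We prove it below for the other circles that we need, by a method inspired by \cite{MTV,MTVim}.

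This paper shows that on a single circle the bound of \cite{CP} can be lowered by exactly one, however the points are chosen, and it counts the counterexamples. Finitely many angles of intersection with $\TT$ are excluded. We then show that on two circles $4\min(M,N)$ points suffice, whatever the larger degree. For the problem of determining a product of degree at most $N$ within the unit ball of $H^\infty$, we give a lower bound valid for all subsets of $\DD$.

\section{Results}

\subsection{Points on one circle}\label{sec:one}

Throughout Subsections \ref{sec:one}--\ref{sec:count} we fix $M,N\ge1$ and write
\[
n=M+N,\qquad m=n-1,\qquad L=2m,\qquad c_m=\frac1{m+1}\binom{2m}{m}.
\]
Let $C$ be a circle or line that meets $\DD$. Put $\theta=0$ if $C\subset\ol\DD$, and otherwise let $\theta\in(0,\pi/2]$ be the angle between $C$ and $\TT$. We call $C$ \emph{admissible} if $\theta=0$, or if $k\theta\notin\pi\ZZ$ for $1\le k\le n$.

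A \emph{counterexample of type $(M,N)$} on a set $X\subset\DD$ is a quotient $F=B_1/B_2$, where $B_1,B_2$ are Blaschke products of degrees $M,N$ with no common zero and $|B_1|=|B_2|$ on $X$. Equivalently, $F$ is rational of degree $n$, is unimodular on $\TT\cup X$, and takes each value in $\DD$ exactly $M$ times in $\DD$. If $\Psi$ is an automorphism of $\DD$, then $\Psi\circ F$ is a counterexample of the same type, and we say that it is in the same \emph{class} as $F$.

For admissible $C$ and $0\le h\le m$ define
\begin{equation}\label{eq:chi}
\chi(h)=(-1)^h\sgn\sin\bigl((2\lfloor h/2\rfloor+1)\theta\bigr),
\end{equation}
with $\chi(h)=(-1)^h$ when $\theta=0$. In a rooted plane tree, whose root has depth $0$, call a vertex of depth $h$ \emph{black} if $\chi(h)=1$ and \emph{white} otherwise. Let $\tau_k$ be the number of rooted plane trees with $n$ vertices of which exactly $k$ are black.

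\begin{thm}\label{thm:main}
Let $C$ be admissible and let $X\subset C\cap\DD$.
\begin{enumerate}
\item If $X$ has at least $2M+2N-1$ points, and $B_1,B_2$ are Blaschke products of degrees $M,N$ with $|B_1|=|B_2|$ on $X$, then $B_1/B_2$ is constant.
\item If $X$ has exactly $2M+2N-2$ points, then there is a counterexample of type $(M,N)$ on $X$. The number of classes of these is $\tau_M+\tau_N$. For $0\le\theta<\pi/n$, and in particular for $C=r\TT$, this number is
\[
\frac{2}{M+N-1}\binom{M+N-1}{M}\binom{M+N-1}{N}.
\]
\end{enumerate}
\end{thm}

\begin{ex}
Let $M\ge2$, $N=1$ and $X=\{z:z^M=\pm ir^M\}$, where $0<r<1$. The two classes of counterexamples are given by
\[
B_1(z)=\frac{z^M+a}{1+az^M},\qquad B_2(z)=z,\qquad
a=\pm\Bigl(\frac{r^2-r^{2M}}{1-r^{2M+2}}\Bigr)^{1/2}.
\]
\end{ex}

Part (1) is a count of zeros. For part (2) we complexify the problem, so that it has $c_m$ solutions. In Subsection \ref{sec:real} we show that all of them come from Blaschke products, and in Subsection \ref{sec:count} we find their types.

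We transfer both the domain and the range to the upper half-plane $\HH$. A counterexample on $X$ is then a real rational function $F$ of degree $n$ such that $F(x)=F(\bar x)$ for $x\in X$, and $M$ is the number of solutions of $F=i$ in $\HH$. If $\theta>0$ we may take $C\cap\HH$ to be the ray $\arg z=\theta$. The function $z^k$ is real on this entire ray when $k\theta\in\pi\ZZ$, which is the reason for excluding such angles.

Let $\cP_n$ be the space of complex polynomials of degree at most $n$. We regard these as binary forms, so that a polynomial of lower degree vanishes at $\infty$. Let $G$ be the Grassmannian of two-dimensional subspaces, or \emph{planes}, of $\cP_n$. It is smooth and irreducible of dimension $2m$, and its degree in the Pl\"ucker embedding is $c_m$ (see, for example, \cite{EGSV}). A plane is \emph{real} if it is invariant under conjugation of coefficients.

Let $\sigma(z)=(az+b)/(cz+d)$ be the M\"obius map with $\sigma(z)=\bar z$ on $C$. For a plane $V$ with basis $P,Q$, put
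\[
K_V(z,\zeta)=\frac{P(z)Q(\zeta)-P(\zeta)Q(z)}{z-\zeta},\qquad
W_V(z)=(cz+d)^mK_V(z,\sigma(z)).
\]
Then $W_V\in\cP_{2m}$ is defined up to a nonzero factor, and the construction is compatible with M\"obius changes of variable. At a point $x\in C\cap\HH$ we have $W_V(x)=0$ if and only if $P(x)Q(\bar x)=P(\bar x)Q(x)$. For a set $X\subset C\cap\HH$ of $2m$ points, write
\[
G_X=\{V\in G: W_V=0\text{ on }X\}.
\]

\begin{lem}\label{lem:W}
Let $C$ be admissible.
\begin{enumerate}
\item $W_V\not\equiv0$ for all $V\in G$, and $V\mapsto W_V$ is a finite morphism $W:G\to\PP(\cP_{2m})$ of degree $c_m$.
\item The members of a plane $V\in G_X$ have no common zero in $\CC\cup\{\infty\}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $W_V\equiv0$, then $F=P/Q$ is nonconstant of degree at most $n$ and $F\circ\sigma=F$. Hence $\sigma$ has finite order at most $n$. But $\sigma$ is conjugate to $z\mapsto z/r^2$ with $0<r<1$, to a nontrivial translation, or to $z\mapsto e^{-2i\theta}z$, according as $C$ misses, touches or crosses the boundary. This contradicts admissibility. Since $W_V$ is linear in $P\wedge Q$, the map $W$ is a linear projection whose centre misses $G$, to a projective space of dimension $\dim G$. This proves (1).

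If $P,Q$ vanish at $p\in\CC$, then $K_V(p,\cdot)=K_V(\cdot,p)=0$, so $W_V$ vanishes at $p$ and at $\sigma^{-1}(p)$. The zero set of $W_V$ is exactly $X$. Thus $p\in X\cap\sigma(X)$, whereas $\sigma(X)$ lies in the lower half-plane. A common zero at $\infty$ would give $\deg W_V<2m$, which is also impossible.
\end{proof}

It follows that the counterexamples of degree $n$ on $X$ are exactly the quotients $P/Q$, where $P,Q$ is a real basis of a real plane in $G_X$. Each real plane gives two classes, those of $P/Q$ and $-P/Q$, and the type of one is the reverse of the type of the other.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Let $B_1,B_2$ have $d$ common zeros, counted with multiplicity, and suppose that $F=B_1/B_2$ is not constant. It has degree $n-2d$ and is unimodular at $2n-1-d$ or more points of $X$. The first assertion of Lemma \ref{lem:W}(1), with $n-2d$ in place of $n$, allows at most $2(n-2d)-2$ such points.
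\end{proof}

\subsection{Concentric circles and rays}\label{sec:real}

We treat two configurations together:
\begin{itemize}
\item[(I)] $0<r<1$ and $\Sigma=\TT$, in the disc;
\item[(II)] $r=e^{i\theta}$ with $\theta>0$ admissible, and $\Sigma=(0,\infty)$, in the half-plane.
\end{itemize}
In both cases the points of $X$ are $rx_1,\dots,rx_L$ with $x_j\in\Sigma$, and their reflections in the boundary are the points $x_j/r$. Put
\[
\beta_j(t)=\frac{rx_j-t}{x_j-rt},\qquad
k_j(t)=1-r\beta_j(t)=\frac{(1-r^2)x_j}{x_j-rt},
\]
\[
\Theta_0=1,\qquad \Theta_j=\beta_1\cdots\beta_j,\qquad
\phi_j=\Theta_{j-1}k_j=\Theta_{j-1}-r\Theta_j .
\]
In case (I) the $\phi_j$ are, up to constants, the Takenaka--Malmquist functions of the points $rx_j$. Given distinct numbers $t_1,\dots,t_m$, and functions $f_1,\dots,f_m$ of one variable, define
\[
[f_1,\dots,f_m]=\sum_{\pi\in S_m}\ \prod_{a<b}\omega(t_{\pi(a)},t_{\pi(b)})\prod_{a}f_a(t_{\pi(a)}),
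\qquad \omega(s,t)=\frac{s-r^2t}{s-t}.
\]
For $I=\{i_1<\dots<i_m\}\subset\{1,\dots,L\}$ let $\psi_I=[\phi_{i_1},\dots,\phi_{i_m}]$.

These are the coordinates of a Bethe vector of the six-vertex model. Their behaviour under permutations of the $x_j$ and their quantum group symmetry, both used in the next proof, are familiar in that subject; see \cite{BP,PS}. We verify everything that we need.

\begin{lem}\label{lem:bethe}
In case (I) or (II), let $t_1,\dots,t_m$ be distinct, with $t_a\ne r^2t_b$ and $t_a\ne r^{\pm1}x_j$ for all $a,b,j$. Suppose that
\begin{equation}\label{eq:bethe}
\Theta_L(t_a)=r^{-2}\prod_{b\ne a}\frac{\omega(t_a,t_b)}{\omega(t_b,t_a)}\qquad(1\le a\le m),
\end{equation}
and that some $\psi_I$ is nonzero. Then $\bigl|\prod_a\beta_j(t_a)\bigr|=1/|r|$ for every $j$.
\end{lem}

\begin{proof}
The bracket is multilinear. It depends on two adjacent entries $f,g$ only through
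\[
(f*g)(s,t)=\omega(s,t)f(s)g(t)+\omega(t,s)f(t)g(s).
\]
Comparing the sums term by term, we see that \eqref{eq:bethe} gives
\begin{equation}\label{eq:cyc}
[f_2,\dots,f_m,\Theta_Lf_1]=r^{-2}[f_1,\dots,f_m].
\end{equation}
The operation $u(s,t)\mapsto\omega(s,t)u(s,t)+\omega(t,s)u(t,s)$ commutes with multiplication by symmetric functions, and sends $1,s,t$ to $1+r^2$, $s+t$, $r^2(s+t)$ respectively. It therefore sends $rx_j-t$ and $r(x_j-rs)$ to the same function, so that
\begin{equation}\label{eq:comm}
k_j*\beta_j=r\,(1*k_j).
\end{equation}
It sends $(x_{j+1}-rs)(rx_j-t)$ to
\[
r(1+r^2)(x_jx_{j+1}+st)-r^2(x_j+x_{j+1})(s+t),
\]
and hence $k_j*(\beta_jk_{j+1})$ is symmetric in $x_j$ and $x_{j+1}$.

\smallskip
\emph{Step 1: the sum
\[
S=\sum_{I}\frac{|\psi_I|^2}{\prod_{i\in I}|x_i|}
\]
does not depend on the order of the $x_j$.}
Interchange $x_j$ and $x_{j+1}$. Only $\phi_j$ and $\phi_{j+1}$ change; they become $\phi_j'=\Theta_{j-1}k_{j+1}$ and $\phi'_{j+1}=\Theta_{j-1}\beta_{j+1}k_j$. By the symmetry just noted, the term of $S$ indexed by $I$ is unchanged if $I$ contains both of $j,j+1$. It is also unchanged if $I$ contains neither. Choose $\xi_i\in\Sigma$ with $\xi_i^2=x_i$, and let $y=\xi_{j+1}/\xi_j$. Clearing denominators, one checks that
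\[
\begin{pmatrix}\phi_j'/\xi_{j+1}\\ \phi'_{j+1}/\xi_j\end{pmatrix}
=\frac1{y/r-r/y}
\begin{pmatrix}1/r-r&y-1/y\\ y-1/y&1/r-r\end{pmatrix}
\begin{pmatrix}\phi_j/\xi_j\\ \phi_{j+1}/\xi_{j+1}\end{pmatrix}.
\]
One of $r,y$ is positive and the other is unimodular. Thus one of $1/r-r$ and $y-1/y$ is real, the other is purely imaginary, and the sum of their squared moduli is $|y/r-r/y|^2$. So this transformation is unitary. By multilinearity it preserves the sum of the two terms indexed by $J\cup\{j\}$ and $J\cup\{j+1\}$, whenever $j,j+1\notin J$. This proves Step 1.

In particular $S>0$ for every order, and it is enough to prove the lemma for $j=1$.

\smallskip
\emph{Step 2: a cyclic shift.}
Write $S=S_0+S_1$, where $S_1$ collects the terms with $1\in I$, and let $\mu=\prod_a\beta_1(t_a)$. For the order $x_2,\dots,x_L,x_1$, the functions $\phi_j$ are replaced by
\[
\phi_2/\beta_1,\ \dots,\ \phi_L/\beta_1,\ \Theta_L\phi_1/\beta_1 .
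\]
Step 1 and \eqref{eq:cyc} give
\begin{equation}\label{eq:mu}
|\mu|^2(S_0+S_1)=S_0+|r|^{-4}S_1 .
\end{equation}
This finishes case (II). In case (I) it gives $|\mu|=1/r$ once we know that $S_1=r^2S_0$.

\smallskip
\emph{Step 3: $S_1=r^2S_0$ in case (I).}
Fix a set $J$ of $m-1$ indices. For $0\le i\le L$ let $D_i$ be the bracket whose entries are the $\phi_j$ with $j\in J$, $j\le i$, then $\Theta_i$, and then the $\phi_j$ with $j\in J$, $j>i$, the indices being in increasing order. If $i\in J$, then $D_i=rD_{i-1}$ by \eqref{eq:comm}. If $i\notin J$, then $D_{i-1}-rD_i=\psi_{J\cup\{i\}}$. Put $d_i=i-2\#(J\cap[1,i])$, so that $d_0=0$ and $d_L=2$. Summing the differences $r^{d_{i-1}}D_{i-1}-r^{d_i}D_i$ and using \eqref{eq:cyc}, we get
\begin{equation}\label{eq:hw}
\sum_{i\notin J}r^{d_{i-1}}\psi_{J\cup\{i\}}=D_0-r^2D_L=0 .
\end{equation}

Let $v_0,v_1$ be the standard basis of $\CC^2$. Regard $\psi=(\psi_I)$ as a vector in $(\CC^2)^{\otimes L}$, where $I$ marks the positions of $v_1$. Set
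\[
T=\begin{pmatrix}r&0\\0&1/r\end{pmatrix},\quad
e=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
E_i=T^{\otimes(i-1)}\otimes e\otimes1^{\otimes(L-i)},\quad E=\sum_iE_i .
\]
Then \eqref{eq:hw} says that $E\psi=0$. Since $Te=re$ and $eT=e/r$, we have $rE_iE_j^*=r^{-1}E_j^*E_i$ for $i\ne j$. Also $ree^*-r^{-1}e^*e=(T^2-1)/(r-r^{-1})$. Therefore
\[
rEE^*-r^{-1}E^*E=\frac{(T^2)^{\otimes L}-1}{r-r^{-1}} .
\]
The right-hand side annihilates $\psi$, because each $I$ has $L/2$ elements. Hence $E^*\psi=0$ as well.

Write $\psi=v_0\otimes\psi^0+v_1\otimes\psi^1$ and $E=e\otimes1+T\otimes E'$. The $v_0$ component of $E\psi$ and the $v_1$ component of $E^*\psi$ give $\psi^1=-rE'\psi^0$ and $(E')^*\psi^1=-r\psi^0$. Thus
\[
S_1=\|\psi^1\|^2=-r\langle\psi^0,(E')^*\psi^1\rangle=r^2\|\psi^0\|^2=r^2S_0 .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:real}
Let $C$ be admissible and let $X\subset C\cap\HH$ have $2m$ points. Then $G_X$ consists of exactly $c_m$ planes. Each of them is real, and $W$ is a local biholomorphism at each of them.
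\end{prop}

\begin{proof}
Suppose first that $C$ is not tangent to the boundary, and pass to the coordinates (I) or (II). Conjugation on $\cP_n$ becomes, up to a constant factor, $R^\#(z)=z^n\ol{R(1/\bar z)}$ in case (I) and $R^\#(z)=\ol{R(\bar z)}$ in case (II). Put
\[
w_{P,Q}(z)=P(rz)Q(z/r)-P(z/r)Q(rz).
\]
If $P,Q$ span $V$, this is a nonzero constant times $zW_V(rz)$. So $V\in G_X$ means that $w_{P,Q}$ is a nonzero constant times $z\prod_{j=1}^L(z-x_j)$.

\smallskip
\emph{Step 1: generic planes.}
The number $\psi_{\{1,\dots,m\}}$ depends only on $(t,x)=(t_1,\dots,t_m,x_1,\dots,x_m)$. Let $\Omega\subset\CC^{2m}$ be the Zariski open set where the $t_a$ are distinct and nonzero, the $x_j$ are distinct and nonzero, $t_a\ne r^2t_b$, $x_j\ne rt_a$, and $\psi_{\{1,\dots,m\}}\ne0$. This set is not empty. Indeed, if $t_a=rx_a$ for all $a$, then $\phi_i(t_a)=0$ for $a<i$. Only the identity permutation contributes to the bracket, and its contribution is nonzero for generic $x$.

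Let $Y_t(z)=z\prod_a(z-t_a)$, and consider the variety
\[
Z=\{(V,t,x)\in G\times\Omega:\ Y_t\in V,\ W_V(rx_j)=0\text{ for }1\le j\le m\}.
\]
It projects onto $\Omega$, because the $m$ linear equations $w_{Y_t,Q}(x_j)=0$ have a space of solutions $Q\in\cP_n$ of dimension at least two. Hence $\dim Z\ge2m$.

Now project $Z$ to $G$. A plane $V$ allows only finitely many $x$, by Lemma \ref{lem:W}. It allows only finitely many $t$, unless all its members vanish at $0$. These exceptional planes form a variety of dimension $2m-2$, over which the fibres have dimension at most one. The image of $Z$ is therefore a constructible set of dimension $2m$, and it contains a nonempty Zariski open set $G^\circ\subset G$. As $W(G\setminus G^\circ)$ is a proper closed subvariety of $\PP(\cP_{2m})$, we have $G_X\subset G^\circ$ for a dense set of $(x_1,\dots,x_L)\in\Sigma^L$.

\smallskip
\emph{Step 2: every $V\in G_X\cap G^\circ$ is real.}
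After reordering the $x_j$, we have a basis $Y=Y_t$, $Q$ of $V$ with $(t,x_1,\dots,x_m)\in\Omega$. Let $w=w_{Y,Q}$. By Lemma \ref{lem:W}(2), $Q(t_a)\ne0$, so
\[
w(rt_a)=Y(r^2t_a)Q(t_a)\ne0,\qquad w(t_a/r)=-Y(t_a/r^2)Q(t_a)\ne0 .
\]
In particular $t_a\ne r^{\pm1}x_j$ for all $j\le L$. Dividing, we obtain
\[
r^{-L-2}\Theta_L(t_a)=\frac{w(t_a/r)}{w(rt_a)}
=-\frac{Y(t_a/r^2)}{Y(r^2t_a)}
=r^{-L-4}\prod_{b\ne a}\frac{t_a-r^2t_b}{r^2t_a-t_b},
\]
which is \eqref{eq:bethe}. By Lemma \ref{lem:bethe}, the numbers
\[
\lambda_j=\frac{Y(rx_j)}{Y(x_j/r)}=r^{m+2}\prod_a\beta_j(t_a)
\]
have modulus $|r|^n$. It follows that the space
\[
U=\{R\in\cP_n: R(rx_j)=\lambda_jR(x_j/r)\text{ for }1\le j\le L\}
\]
is invariant under $R\mapsto R^\#$. In case (I) one uses $R^\#(rx)=(rx)^n\ol{R(x/r)}$ and $R^\#(x/r)=(x/r)^n\ol{R(rx)}$ for $x\in\Sigma$; in case (II) the same formulae hold without the powers.

Clearly $V\subset U$. For $R_1,R_2\in U$ the polynomial $w_{R_1,R_2}$ has degree at most $L+1$ and vanishes at $0,x_1,\dots,x_L$, so it is a scalar multiple of $w$. The scalar is an alternating form on $U$. If $\dim U\ge3$, this form vanishes on some plane, contrary to Lemma \ref{lem:W}(1). Hence $V=U$, and $V$ is real.

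\smallskip
\emph{Step 3: limits.}
Isolated solutions of a square system of holomorphic equations persist under small perturbations, and the real planes form a closed set. Steps 1 and 2 therefore show that every plane in $G_X$ is real, for every $X$. For the tangent case we use, in the half-plane, the circles
\begin{equation}\label{eq:family}
C_\rho=\{z:\im z=1+\rho|z|^2\},\qquad \sigma_\rho(z)=\frac{z-2i}{1+2i\rho z}\qquad(\rho<1/4).
\end{equation}
A tangent circle is equivalent to $C_0$, and $C_\rho$ lies inside $\HH$ for $\rho>0$. The same limiting argument applies as $\rho\downarrow0$.

\smallskip
\emph{Step 4: there is no ramification.}
This consequence of reality is well known (see \cite{sottile}), and we recall the proof. Near $V\in G_X$ take coordinates on $G$, centred at $V$, in which the real planes have real coordinates. Near $W_V$ use the zeros as coordinates, after mapping $C$ to the real line and centring. Then $W$ becomes a holomorphic germ $\Phi:(\CC^{2m},0)\to(\CC^{2m},0)$ with an isolated zero and with $\Phi^{-1}(\RR^{2m})\subset\RR^{2m}$.

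Let $v\in\RR^{2m}$. The analytic set $\{(z,u):\Phi(z)=uv\}$ has positive dimension at the origin, and $u$ has an isolated zero on it. So there are an integer $k\ge1$ and a holomorphic germ $\gamma$ with $\gamma(0)=0$ and $\Phi(\gamma(\zeta))=\zeta^kv$. Since $\gamma$ is real on the rays $\arg\zeta=0$ and $\arg\zeta=\pi/k$, its Taylor series contains only powers of $\zeta^k$. Differentiating with respect to $\zeta^k$ shows that $v$ is in the range of $D\Phi(0)$. Thus $D\Phi(0)$ is invertible, and the fibre $G_X$ has $\deg W=c_m$ distinct points.
\end{proof}

\subsection{Widely spaced points on a ray}\label{sec:count}

It remains to find the types of the $c_m$ real planes. We do this by moving the points far apart, a degeneration that is standard for the classical Wronskian (see \cite{sottile}).

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
By Proposition \ref{prop:real}, the planes in $G_X$ vary continuously with $X$ and the admissible circle $C$, and remain real and distinct. For a real basis $P,Q$ of such a plane, $P-iQ$ has no zero on $\RR\cup\{\infty\}$, by Lemma \ref{lem:W}(2). Its number of zeros in $\HH$ is therefore locally constant, and so is the number of classes of each type.

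For fixed $C$ the sets $X$ form a connected family, so this number does not depend on $X$. The circles \eqref{eq:family} with $0\le\rho<1/4$ represent, up to automorphisms, all circles with $\theta=0$. For $\rho<0$ they cross $\RR$ at the angle $\arctan(2\sqrt{-\rho})$. The answer for $\theta=0$ is thus the same as for small $\theta>0$. We may now assume that we are in case (II), with
\[
X=\{e^{i\theta}\delta^{-j}:1\le j\le L\},\qquad\delta>0\text{ small}.
\]

Consider a path $h_0,h_1,\dots,h_L$ of positive integers, with $h_0=h_L=1$ and steps $\eta_j=h_j-h_{j-1}=\pm1$. There are $c_m$ such paths, and $h_j\le n$ on each of them. We look for a counterexample of the form
\[
F(z)=z\prod_{j=1}^L(1-\gamma_j\delta^jz)^{\eta_j},\qquad\gamma_j\in\RR\setminus\{0\}.
\]
The function $F(\delta^{-j}\zeta)$ is a power of $\delta$ times $A_jF_j(\zeta)$, where $A_j=\prod_{l<j}(-\gamma_l)^{\eta_l}$ and
\[
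F_j(\zeta)=\zeta\prod_{l<j}(\zeta-\delta^{j-l}/\gamma_l)^{\eta_l}
\prod_{l\ge j}(1-\gamma_l\delta^{l-j}\zeta)^{\eta_l}.
\]
So $F$ is real on $X$ if and only if $\im\bigl(F_j(e^{i\theta})^{\eta_j}\bigr)=0$ for all $j$. These equations are analytic in $(\gamma,\delta)$ near $\delta=0$. At $\delta=0$ we have $F_j(\zeta)=\zeta^{h_{j-1}}(1-\gamma_j\zeta)^{\eta_j}$, and the equations become
\[
\eta_j\bigl(\sin(h_{j-1}\theta)-\gamma_j\sin(h_j\theta)\bigr)=0 .
\]
None of the sines vanishes. By the implicit function theorem there is a real solution for small $\delta$, with
\[
\gamma_j\longrightarrow\frac{\sin(h_{j-1}\theta)}{\sin(h_j\theta)}\qquad(\delta\to0).
\]

For small $\delta>0$ the resulting $F$ has degree $n$, and its numerator and denominator span a plane in $G_X$. The denominator is, up to a scalar, the only member of that plane of degree less than $n$. Its zeros have the orders of magnitude $\delta^{-j}$ with $\eta_j=-1$. Different paths therefore give different planes, and we have found all of $G_X$.

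The $n$ zeros of $F$ are real and simple. By considering the equation $F=i\eps$ for small $\eps>0$, we see that $F$ has type $(k,n-k)$, where $k$ is the number of zeros at which $F'>0$. At the origin $F'=1=\chi(0)$. Each other zero belongs to an upward step, say from $h_{j-1}=h$ to $h_j=h+1$. For small $\delta$ the sign of $F'$ there is that of $-A_j\gamma_j^{1-h}$. Write $s_h=\sgn\sin(h\theta)$. Since $s_1=1$ and $j\equiv h\pmod2$,
\[
\sgn A_j=(-1)^{j-1}\prod_{l<j}s_{h_{l-1}}s_{h_l}=(-1)^{h-1}s_h .
\]
The sign of $F'$ is thus $(-1)^hs_h(s_hs_{h+1})^{h-1}$. This equals $s_{h+1}$ for even $h$ and $-s_h$ for odd $h$, so it is the number $\chi(h)$ of \eqref{eq:chi}.

Walking around a rooted plane tree gives the usual bijection between trees with $n$ vertices and our paths. A vertex of depth $h\ge1$ corresponds to an upward step from $h$ to $h+1$. So $k$ is the number of black vertices. Counting the classes of both $F$ and $-F$, we find $\tau_M+\tau_N$ classes of type $(M,N)$.

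This number is positive. If $M=1$ or $N=1$, take the tree in which all vertices other than the root have depth one; it has one black vertex. If $M,N\ge2$, start with a chain of four vertices, of depths $0,1,2,3$. Two are black and two are white, and both colours occur among the depths $1,2,3$. We can therefore attach $M-2$ black leaves and $N-2$ white leaves.

Finally, if $\theta<\pi/n$, the black vertices are those of even depth. Let $u$ mark these vertices and $v$ the others. The generating function $A$ of the trees satisfies $A=u\bigl(1-v/(1-A)\bigr)^{-1}$, and Lagrange inversion gives
\[
\tau_M=[u^Mv^N]A=\frac1M\binom{m}{N}\binom{m-1}{M-1}=\frac1m\binom mM\binom mN .
\]
This expression is symmetric in $M$ and $N$, which completes the proof.
\end{proof}

\subsection{Points on two circles}

Call a set $X\subset\DD$ \emph{$N$-determining} if it has the following property: whenever $B$ is a Blaschke product of degree at most $N$, and $f\in H^\infty$ satisfies $\|f\|_\infty\le1$ and $|f|=|B|$ on $X$, we have $f=cB$ for some $c\in\TT$.

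Theorem \ref{thm:main}, with $M$ large, shows that no finite subset of a circle in $\ol\DD$ is even $1$-determining. A second circle removes all dependence on $M$.

\begin{thm}\label{thm:two}
Let $N\ge1$, and let $C_1,C_2$ be circles in $\CC$ that meet in two points, at an angle that is an irrational multiple of $\pi$. Let $X_0$ consist of these two points and $2N-1$ further points on each circle, so that $\#X_0=4N$. Then $\eps X_0$ is $N$-determining for all sufficiently small $\eps>0$.
\end{thm}

\begin{proof}
We start from the polynomial case, which is essentially that of \cite{BH}. Let $p,q\in\cP_N$, with $p\ne0$ and $|p|=|q|$ on $X_0$. On each circle, $|p|^2-|q|^2$ is a trigonometric polynomial of degree at most $N$ with $2N+1$ zeros, so it vanishes. Hence $q/p$ maps both circles into $\TT$. A nonconstant rational function multiplies angles by integers, so $q/p$ is a unimodular constant (compare \cite[Thm.~2.16]{CP}).

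Suppose now that the theorem fails for a sequence $\eps_k\to0$, with pairs $f_k,B_k$. The quotient $F_k=f_k/B_k$ is not constant, since $B_k$ cannot vanish on all of $\eps_kX_0$, and so a constant value would be unimodular.

We are free to replace $F_k$ by $\Psi\circ F_k$ for any automorphism $\Psi$ of $\DD$. To see this, omit the index, write $\Psi(w)=(aw+b)/(\bar bw+\bar a)$ with $|a|^2-|b|^2=1$, and put
\[
g_1=af+bB,\qquad g_2=\bar bf+\bar aB .
\]
Then $|g_1|^2-|g_2|^2=|f|^2-|B|^2$. Near $\TT$ the difference $|aB|-|bf|$ is bounded below by a positive constant. By Rouch\'e's theorem $g_2=u\tilde B$, where $\tilde B$ is a Blaschke product of the same degree as $B$ and $u$ is invertible in $H^\infty$. The function $\tilde f=g_1/u$ is bounded, and $|\tilde f|\le1$ a.e.\ on $\TT$. Moreover $|\tilde f|=|\tilde B|$ wherever $|f|=|B|$, and $\tilde f/\tilde B=\Psi\circ F$, as required.

In particular we may compose the nonconstant meromorphic function
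\[
H_k(z)=i\,\frac{1+F_k(\eps_kz)}{1-F_k(\eps_kz)}
\]
with real translations and positive dilations. The preimage under $H_k$ of a line or circle has area zero. So, translating first and then dilating, we may arrange that each of the sets
\begin{equation}\label{eq:half}
\{\re H_k>0\},\quad\{\re H_k<0\},\quad\{|H_k|<1\},\quad\{|H_k|>1\}
\end{equation}
occupies exactly half the area of $\DD$.

Write $B_k=P_k/Q_k$, where $P_k,Q_k\in\cP_N$ and $Q_k$ has no zero in $\ol\DD$. Put
\[
p_k(z)=P_k(\eps_kz),\qquad q_k(z)=Q_k(\eps_kz)f_k(\eps_kz).
\]
We scale $P_k$ and $Q_k$ so that the moduli of the coefficients of $p_k$ have sum $1$. Since $|Q_k|=|P_k|\le\eps_k^{-N}$ on $\TT$, we have $|q_k(z)|\le\eps_k^{-N}$ for $|z|<1/\eps_k$. The $j$th Taylor coefficient of $q_k$ therefore has modulus at most $\eps_k^{j-N}$. Thus $q_k$ differs from its Taylor polynomial of degree $N$ by $O(\eps_k)$, uniformly on compact sets.

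These Taylor polynomials form a bounded sequence, because $|q_k|=|p_k|$ on $X_0$ and $\#X_0>N$. Along a subsequence, then, $p_k\to p\ne0$ and $q_k\to q$ locally uniformly, where $p,q\in\cP_N$ and $|p|=|q|$ on $X_0$. By the first paragraph $q=cp$ with $c\in\TT$. Hence $H_k$ converges almost everywhere in $\DD$ to a constant in $\RR\cup\{\infty\}$. The first two sets in \eqref{eq:half} rule out every nonzero real limit, and the last two rule out $\infty$ and $0$. This is a contradiction.
\end{proof}

\begin{cor}
For each $N\ge1$ there is a set $X$ of $4N$ points in $\DD$ with the following property. Let $f,g\in H^1$, where the inner factor of $g$ is a Blaschke product of degree at most $N$. If $|f|\le|g|$ a.e.\ on $\TT$ and $|f|=|g|$ on $X$, then $f=cg$ for some $c\in\TT$.
\end{cor}

\begin{proof}
Divide $f$ and $g$ by the outer factor of $g$, and apply Theorem \ref{thm:two}.
\end{proof}

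\subsection{Arbitrary finite sets}

Let $\nu(N)$ be the least size of an $N$-determining subset of $\DD$, and let $\alpha(N)$ be the number of ones in the binary expansion of $N$. Although Blaschke products do not form a linear space, the topological idea of \cite{HMW} can be applied to them. We use three classical theorems.
\begin{itemize}
\item[(a)] If a closed smooth $d$-manifold embeds topologically in $\RR^{d+k}$, then its dual Stiefel--Whitney classes $\bar w_j$ vanish for $j\ge k$ (Thom \cite{thom}).
\item[(b)] The space $\CC\PP^N$ has no smooth embedding in $\RR^{4N-2\alpha(N)}$ (Atiyah and Hirzebruch \cite{AH}).
\item[(c)] If a closed smooth $d$-manifold embeds topologically in $\RR^l$ and $2l\ge3(d+1)$, then it embeds smoothly in $\RR^l$ (Haefliger \cite{haefliger}).
\end{itemize}

\begin{thm}\label{thm:lower}
If $N$ is a power of two, then $\nu(N)=4N$. For every $N\ge8$,
\[
4N+2-2\alpha(N)\le\nu(N)\le4N .
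\]
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:two}. Let $X$ be a finite $N$-determining set. Then $\#X>N$, since otherwise we could take $f=0$ and $B$ vanishing on $X$.

Collapse $\TT$ to a point $*$, so that $\ol\DD$ becomes a two-sphere. The $N$th symmetric power of this sphere is homeomorphic to $\CC\PP^N$. Its points correspond bijectively to the Blaschke products $B$ of degree at most $N$, taken up to unimodular constants: we list the zeros of $B$ and fill the remaining places with $*$. For $x\in\DD$, the function $a\mapsto|x-a|/|1-\bar ax|$ is continuous on $\ol\DD$ and equals $1$ on $\TT$. Hence $|B(x)|$ is a continuous function on $\CC\PP^N$, and
\[
B\longmapsto\frac{(|B(x)|)_{x\in X}}{\sum_{x\in X}|B(x)|}
\]
is a continuous map from $\CC\PP^N$ to an affine space of dimension $\#X-1$.

This map is injective. If $B$ and $\tilde B$ have the same image, then, after interchanging them if necessary, $|B|=t|\tilde B|$ on $X$ with $0<t\le1$. Taking $f=t\tilde B$, we conclude that $B$ and $\tilde B$ are proportional. Thus $\CC\PP^N$ embeds topologically in $\RR^{\#X-1}$.

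The total dual Stiefel--Whitney class of $\CC\PP^N$ is $(1+y)^{-N-1}$, where $y$ generates $H^2(\CC\PP^N;\ZZ/2)$. So $\bar w_{2N-2}=\binom{2N-1}{N-1}y^{N-1}$, which is nonzero when $N$ is a power of two. In that case (a) excludes an embedding in $\RR^{4N-2}$; for $N=1$ this just says that the sphere does not embed in the plane. Hence $\#X\ge4N$.

For $N\ge8$ we have $N\ge2\alpha(N)+2$, so $l=4N-2\alpha(N)$ satisfies $2l\ge3(2N+1)$. By (b) and (c) there is no topological embedding in $\RR^l$, and hence $\#X-1\ge l+1$.
\end{proof}

We have not determined $\nu(N)$ exactly when $N$ is not a power of two, and the proof of Theorem \ref{thm:two} gives no explicit value of $\eps$.

\end{document}
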